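# Superlinear convergence in algebraic streaming regression needs quadratically many real registers

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner reads independent exact Gaussian equations in $d$ unknowns and keeps $R$ real numbers of unlimited precision between equations. For algebraic updates of bounded degree and bounded branching, we prove that the expected number of correct digits grows at most linearly when $R<\lfloor d^2/4\rfloor$. Gaussian elimination terminates with $\lfloor (d+1)^2/4\rfloor$ registers, so the constant $1/4$ is sharp. For blocks of $\lceil d/2\rceil$ equations, we determine the sample complexity at error $\epsilon$. It is $\Theta_\eta(d+d\log(1/\epsilon)/\log D)$ when $d$ is large, $\eta d^2\le R\le d^2/20$, and degree and branching are bounded by $D\ge d^{C(\eta)}$.

## 1 Introduction

The storage of a numerical method is usually counted in real numbers, and its speed by the decay of its error as the precision increases. Randomized Kaczmarz iteration keeps $d$ numbers and converges linearly. Gaussian elimination keeps quadratically many and terminates. This paper asks whether a method with substantially less storage than elimination can converge faster than linearly on a stream of fresh equations.

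For memory counted in bits, the localization arguments of [1] show that $o(d^2)$ bits force $\Omega(d\log(1/\epsilon))$ samples. That paper explicitly excludes persistent real registers. Its model also cannot address the rate of convergence in a fixed dimension. Once $\log(1/\epsilon)$ is much larger than $d$, its learner has too few states even to name the answer.

We therefore let the learner keep exact reals. The signal is $S\sim N(0,I_d)$. Block $t$ consists of an independent standard Gaussian $b\times d$ matrix $X_t$ and the labels $X_tS$; the ordinary stream has $b=1$. After each block the learner reports an estimate $\hat S_t$ and retains $R$ real numbers.

The updates must be restricted, because a Borel bijection can store the whole stream in one number. We allow algebraic updates with arbitrary real coefficients. A learner has *complexity $D$* if, at each block, it chooses among at most $D$ rules of degree at most $D$. Every iteration of a fixed semialgebraic map has finite complexity. The floor and exponential functions are not allowed as update rules. Section 2 gives the definitions.

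Put $n=d-b+1$. Our main result, Theorem 2.2, gives

$$\mathbb E\log^+\frac1{\|\hat S_t-S\|}\le \frac{Cd^2}{\lfloor n^2/4\rfloor-R}\;t\log(dD)\qquad\text{if }R<\lfloor n^2/4\rfloor, \tag{1}$$

where $C$ is absolute and $t$ is arbitrary. Table 1 shows the resulting regimes.

| Registers | Expected number of correct digits after $t$ blocks |
|---|---|
| $R<\lfloor n^2/4\rfloor$ | $O(t)$; superlinear convergence has probability zero |
| $R<\lfloor (n+1)^2/4\rfloor$ | $O(t^2)$; convergence of order greater than one has probability zero |
| $R\ge\lfloor (n+1)^2/4\rfloor$ | Elimination is exact after $n$ blocks |

*Table 1: Learners of finite complexity, with $d$ and $D$ fixed.*

Two quantitative consequences follow.

- An arithmetic program that reads one equation at a time and keeps at most $(1/4-\eta)d^2$ reals needs $\Omega(\eta\log(1/\epsilon))$ operations, for large $d$ (Corollary 6.2). Thus it cannot solve the stream in time independent of the accuracy, or in the $\log\log(1/\epsilon)$ time of a Newton iteration.
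- For $b=\lceil d/2\rceil$ and $R\le d^2/20$, a learner of complexity $D$ needs $\Omega(d\log(1/\epsilon)/\log(dD))$ samples. This is attained up to a constant when $R\ge\eta d^2$ and $D\ge d^{C(\eta)}$, for large $d$ (Theorem 6.4).

We do not decide whether superlinear convergence is possible in the window of width $\lceil n/2\rceil$ between the two thresholds. We also do not claim that the operation count has the optimal dependence on $d$. Finally, (1) does not contain the theorem of [1], which is stronger for messages of nearly $d^2$ bits.

### 1.1 Why a fast step must be paid for

A real state can carry infinite mutual information about $S$, so we work with its first two derivatives. Regard the state as a function of the signal and the past rows. Its kernel consists of perturbations that the learner does not detect to first order. We maintain a scale $r$ such that signal perturbations of length about $r$ can be hidden, in many directions, by bounded perturbations of the rows. The error cannot be much smaller than $r$.

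Take $p=\lfloor n/2\rfloor$ hidden perturbations and move the past rows in one common direction. The perturbations must be adjusted to stay hidden. Our potential is the volume $J\le1$ of the possible adjustments to their signal parts, measured in units of $r$. Discarding part of the state can only increase $J$. A fresh block decreases $\log J$ by $O(d^2\log(dD))$ on average.

Suppose the scale must shrink by a factor $\lambda$. Then the hidden perturbations are short in $k=n-p$ signal directions, and the $p$ adjustments have $kp$ coordinates along them. The common row movement acts through only $R$ registers, so it can widen at most $R$ of these coordinates. The others expand in the new units, and $J$ gains a factor of about $\lambda^{-(kp-R)}$. Since $J\le1$, this bounds the total decrease of $\log r$.

The cost of a block must not grow with time, although the degree of the computation does. We arrange this by discounting: a row may be perturbed less as it gets older, at the rate at which the computation's degree in that row increases.

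### 1.2 Context and outside inputs

Steinhardt, Valiant, and Wager [14] conjectured a quadratic memory barrier for learning parities, and Raz [11] proved it. Raz also notes that elimination uses only $d^2/4+O(d)$ bits over $\mathbb F_2$. Sharan, Sidford, and Valiant [13] asked whether methods with subquadratic memory can match the convergence of second-order methods. They proved an $\Omega(d\log\log(1/\epsilon))$ bound for Gaussian regression with slight noise, in a range of accuracies. The order $d\log(1/\epsilon)$, attained by randomized Kaczmarz [15], was proved necessary for exact labels in [1] and [10]; the latter allows $Ad^2$ bits for any fixed $A$. Dagan, Kur, and Shamir [7] proved quadratic space bounds for a fixed system read once. All these results count bits.

Counting real messages by ranks of derivatives goes back to Abelson [2], and Luo and Tsitsiklis [9] developed an algebraic version. Andersson and Yehudayoff [3] prove lower bounds for real streaming states in online convolution. The classical rank arguments concern exact evaluation of a prescribed function. Our learner may approximate, and it may consume arbitrarily many redundant equations. We know of no published bound on the rate of convergence in this setting.

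We take two ideas from [1]. One is to restore spread by shrinking a scale and to charge the shrinking to a potential. The other is to compare many signals compatible with one state; our hidden perturbations are infinitesimal versions of its posterior draws. Using algebraic degree and rescaling to control derivatives is in the spirit of Yomdin [16]. No theorem of these papers is used. The outside inputs are the inequalities of Remez, Carbery–Wright, and Bézout and the theorems of Bloch and Jackson, each stated before use.

### 1.3 Reading the proof

Section 2 gives the model and the theorem. Section 3 contains the only use of algebraic degree in the lower bound. Section 4 concerns two derivatives at a single point and needs only Definition 3.2 from Section 3. Section 5 combines these parts. Section 6 gives the applications and the matching algorithms.

## 2 Real registers, algebraic rules, and cost

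Fix $d\ge2$ and $1\le b\le d-1$. Let $S\sim N(0,I_d)$ and the standard Gaussian $b\times d$ matrices $X_1,X_2,\dots$ be independent, and put $Y_t=X_tS$. Throughout,

$$n=d-b+1,\qquad p=\lfloor n/2\rfloor,\qquad k=n-p,\qquad m=p+b=d-k+1 .$$

Thus $kp=\lfloor n^2/4\rfloor$ and $k(p+1)=\lfloor (n+1)^2/4\rfloor$. Logarithms are natural, and $C,c$ denote positive absolute constants.

**Rules.** An *algebraic rule* with input $\xi$ consists of auxiliary variables $\zeta\in\mathbb R^\nu$, with $\nu\ge0$, nonconstant real polynomials $P_1,\dots,P_\nu$ in $(\xi,\zeta)$, and a polynomial map $f(\xi,\zeta)$. To apply the rule, choose a real solution of $P(\xi,\zeta)=0$ at which $\partial_\zeta P$ is invertible, and return $f(\xi,\zeta)$. Its *degree* is

$$\max\{1,\deg f\}\prod_i\deg P_i .$$

For example, a rational map whose numerators and common denominator have degree at most $e$ is a rule of degree at most $(e+1)^2$. Its one auxiliary variable is the reciprocal of the denominator.

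**Learners.** A learner starts from a fixed $W_0\in\mathbb R^R$. At block $t$ it chooses a *branch* $a_t$ from a countable set. The history $a_1,\dots,a_t$ specifies a rule and a weight $D_t$ at least as large as the rule's degree. For each fixed $a_1,\dots,a_{t-1}$, the available branches must satisfy

$$\sum_{a_t}D_t^{-1}\le1 . \tag{2}$$

The rule is applied to $(W_{t-1},X_t,Y_t)$ and returns $(W_t,\hat S_t)\in\mathbb R^R\times\mathbb R^d$. The *cost* through block $t$ is

$$H_t=\sum_{i\le t}\log(dD_i).$$

The learner has *complexity $D$* if every weight equals $D$.

The branch, the root, and the decision to stop may be arbitrary Borel functions of all observations so far. The branch history and the reported estimate do not count toward $R$. The learner may also depend on an independent random seed, provided the experiment is jointly measurable. We prove each lower bound for a fixed seed and then average.

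**Lemma 2.1 (Two classes of learners).**

(a) *If $(W_t,\hat S_t)=\Phi(\theta_t,W_{t-1},X_t,Y_t)$ for a fixed semialgebraic map $\Phi$ and data-independent parameters $\theta_t$, then the learner has finite complexity.*

(b) *Consider a program that uses $+,-,\times,\div,\sqrt{\ }$, comparisons, and arbitrary real constants, and passes $R$ reals from each block to the next. It is a learner whose cost is at most its operation count, when reading a block counts as $d$ operations.*

*Proof.* (a) The graph of one coordinate of $\Phi$ is described by the signs of finitely many polynomials. At a fixed input, the output is an isolated point of the fiber. Hence one of these polynomials vanishes there without vanishing identically in the output variable. That polynomial or one of its derivatives in the output variable has a simple root there. Let the branch name such a polynomial for each coordinate. There are finitely many branches, and their degrees do not depend on $\theta_t$.

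(b) Test the argument of each square root for zero, and let the branch list the outcomes of all tests in the block. These lists form a prefix-free set. Each arithmetic operation introduces one variable and one equation of degree at most two. The resulting Jacobian is triangular with nonzero diagonal. If the block uses $N$ operations after reading, the weight $2^N$ bounds the degree and satisfies (2). ∎

**Theorem 2.2 (Digits gained per unit of cost).** *Consider a learner with $R$ registers and a stopping time $\tau\ge1$ with $\mathbb EH_\tau<\infty$.*

(a) *If $R<\lfloor n^2/4\rfloor$, then*
$$\mathbb E\log^+\frac1{\|\hat S_\tau-S\|}\le\frac{Cd^2}{\lfloor n^2/4\rfloor-R}\,\mathbb EH_\tau .$$

(b) *If $R<\lfloor (n+1)^2/4\rfloor$ and $\tau\le t$ for a deterministic $t$, then the same expectation is at most $Cd^2\,t\,\mathbb EH_\tau$.*

In both cases $R\le d^2$, which we assume until Section 6.

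**Polynomial and Gaussian estimates.** The Remez inequality [4, Section 5.1] states that a real polynomial $g$ of degree at most $N$ and a set $E\subset[0,1]$ of positive measure satisfy

$$\max_{[0,1]}|g|\le(4/|E|)^N\sup_E|g| . \tag{3}$$

Next let $g$ be a polynomial of degree at most $N\ge1$ in at most $d^2$ variables, and let $Z$ be standard Gaussian. Carbery and Wright [5, Theorem 8] prove $\mathbb P\{|g(Z)|<x\|g\|_{L^2}\}\le CNx^{1/N}$. The recurrence for normalized Hermite polynomials bounds the one of degree $j$ by $2^j$ on $[-1,1]$. The Hermite expansion of $g$ has at most $(d^2+1)^N$ terms. Cauchy–Schwarz therefore gives $|g(z_0)|\le(4d)^N\|g\|_{L^2}$ when $\|z_0\|_\infty\le1$. For such $z_0$ and $0<\theta<1$,

$$\mathbb P\Big\{|g(Z)|<\Big(\frac{\theta}{CdN}\Big)^{N}|g(z_0)|\Big\}\le\theta . \tag{4}$$

Finally, a standard Gaussian matrix $Z$ with at most $d$ rows and at most $d$ columns satisfies

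$$\mathbb P\{\|Z\|_F>d/\theta\}\le\theta,\qquad \mathbb P\{\sigma_{\min}(Z)<\theta/d^2\}\le\theta . \tag{5}$$

The first bound is Markov's inequality. For the second, transpose so that there are no more columns than rows. Then $\sigma_{\min}$ is at least $d^{-1/2}$ times the least distance from a column to the span of the others. Each distance stochastically dominates $|N(0,1)|$, and a union bound finishes the estimate.

## 3 Discounted derivatives of an algebraic computation

Fix a branch history of length $t$. An *execution* is a point $(s,x_1,\dots,x_t)$ of $V_t=\mathbb R^d\oplus(\mathbb R^{b\times d})^t$ together with admissible roots for the $t$ rules. The implicit function theorem continues these roots analytically. Thus $W_t$ and the error $e_t=\hat S_t-s$ become analytic germs on $V_t$. All derivatives below refer to these germs, whether or not the learner makes the same choices at nearby inputs.

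The executions of a fixed history are covered by countably many analytic graphs over open balls. A nonzero analytic function on a ball has a null zero set. Almost surely, therefore, every minor of $W_t'$ and every coordinate of $e_t$ that vanishes at the actual execution vanishes as a germ. In particular, $W_t'$ has locally constant rank.

### 3.1 Logarithmic derivatives in one variable

The first estimate depends only on a degree. This is why the rules may have arbitrary coefficients.

**Lemma 3.1.** *Let $\mathcal G$ be a family of analytic germs with values in $\mathbb R^L$, based at real points. Suppose that, for every $y\in\mathbb R^L$, some nonzero complex polynomial $Q_y$ of degree at most $N\ge1$ satisfies $Q_y(z,\langle y,g(z)\rangle)\equiv0$ for all $g\in\mathcal G$. Let $Z\sim N(0,1)$, and on some event let $g\in\mathcal G$ be a measurably chosen germ based at $Z$. Then*

$$\mathbb E\big(\|g'(Z)\|/\|g(Z)\|\big)^{1/2}\le CN^3 ,$$

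*where the ratio is zero off that event and when $g(Z)=0$.*

*Proof.* First consider nonzero scalar germs $g$ satisfying one equation $Q(z,g)=0$. Remove from $Q$ its repeated factors, the factor $g$, and all factors depending only on $z$. Let $\mathcal Z\subset\mathbb C$ contain the zeros of its leading coefficient, constant coefficient, and discriminant with respect to $g$. There are at most $4N^2$ of them.

A germ based at $z\notin\mathcal Z$ continues holomorphically, without zeros, to the disc of radius $\delta=\min\{1,\operatorname{dist}(z,\mathcal Z)\}$. If it is not constant, it takes each value at most $N$ times.

Bloch's theorem [6, Chapter XII] states that a holomorphic function $h$ on this disc has an image containing a disc of radius $c\delta|h'(z)|$. Apply it to $h=\log g$. A disc of radius greater than $\pi N$ contains $N+1$ points congruent modulo $2\pi i$. Hence $|g'(z)/g(z)|\le CN/\delta$. Since $\mathbb E|Z-z_0|^{-1/2}\le3$ for every $z_0\in\mathbb C$, the scalar bound follows.

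For vector germs, take an independent standard Gaussian $y$. Conditional on $Z$, with probability at least $1/2$ we have both $|\langle y,g'\rangle|\ge\|g'\|/2$ and $|\langle y,g\rangle|\le2\|g\|$. Apply the scalar bound for each $y$ and integrate. ∎

### 3.2 The discounted norm

For $1\le j\le t$, put

$$\Theta_{j,t}=\prod_{i=j}^t dD_i,\qquad w_{j,t}=\Theta_{j,t}^{-14},$$

and set $w_{1,0}=1$. For $u=(u^s,u^1,\dots,u^t)\in V_t$ and a *signal scale* $r>0$, define

$$\|u\|_r^2=\frac{\|u^s\|^2}{r^2}+\sum_{j=1}^t\frac{\|u^j\|_F^2}{w_{j,t}^2}. \tag{6}$$

The property we need says that the kernel of the state turns slowly. It must hold at all smaller signal scales with the same constant.

**Definition 3.2.** Let $\kappa\ge1$. A germ $W$ is *$\kappa$-regular at scale $r$* if, for every $u$, every $v\in\ker W'$, and every $0<\lambda\le1$, there is a vector $h$ with

$$W'h=W''(u,v),\qquad \|h\|_{\lambda r}\le\kappa\|u\|_r\|v\|_{\lambda r}. \tag{7}$$

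**Lemma 3.3 (Regularity at a constant cost per block).** *There are random variables $\kappa_t\ge1$, determined by $(S,X_1,\dots,X_t)$ and with $\kappa_0=1$, such that the following holds almost surely. For every $t$ and $0<r\le w_{1,t}$, the germ $W_t$ is $\kappa_t$-regular at scale $r$, and, for $t\ge1$,*

$$\|e_t'u\|\le\kappa_t\|u\|_r\|e_t\|\qquad(u\in V_t). \tag{8}$$

*Every stopping time $\tau\ge1$ satisfies*

$$\mathbb E\sum_{t\le\tau}\log\kappa_t\le C(\log d)\,\mathbb E\tau . \tag{9}$$

*Proof.* We define $\kappa_t$, verify regularity, and then bound the degrees that control its moments.

For $1\le\ell\le R$ and $0\le i\le d$, let $\Omega_{\ell,i}$ be the vector of those $\ell\times\ell$ minors of

$$[\,\partial_sW_t,\ w_{1,t}\partial_{x_1}W_t,\ \dots,\ w_{t,t}\partial_{x_t}W_t\,]$$

that use exactly $i$ of the first $d$ columns. For a scalar coordinate $z$ of $x_j$, put $j(z)=j$. For a coordinate of $s$, put $j(z)=1$. For $t\ge1$, define

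$$\kappa_t=1+\sum_g\sum_z w_{j(z),t}\frac{\|\partial_zg\|}{\|g\|}, \tag{10}$$

where $g$ ranges over $e_t$ and the $\Omega_{\ell,i}$, with zero germs omitted. If $r\le w_{1,t}$, coordinate $z$ of $u$ is at most $w_{j(z),t}\|u\|_r$ in absolute value. Hence $\|\partial_ug\|\le\kappa_t\|u\|_r\|g\|$ for each $g$. This includes (8).

*Regularity.* Let $\ell$ be the rank of $W_t'$. If $\ell=0$, the germ is constant and $h=0$ works. Otherwise regard $\Omega=\bigwedge^\ell W_t'$ as a vector-valued $\ell$-form. In the metric $\|\cdot\|_{\lambda r}$, its squared norm is $\sum_i(\lambda r)^{2i}\|\Omega_{\ell,i}\|^2$. Thus $\|\partial_u\Omega\|\le\kappa_t\|u\|_r\|\Omega\|$ in that metric.

The constant rank theorem gives $W_t=\varphi\circ\chi$, where $\chi$ is a submersion to $\mathbb R^\ell$. Arrange that the $d\chi^i$ are orthonormal at the base point. Then $\Omega=\psi\otimes\omega$, where $\omega=d\chi^1\wedge\dots\wedge d\chi^\ell$ and $\psi$ is a nonvanishing vector function. For $v\in\ker W_t'$, contraction gives $\iota_v\omega=0$, and so

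$$\|\psi\|\,\|\chi''(u,v)\|=\|\iota_v\partial_u\Omega\|\le\kappa_t\|u\|_r\|v\|_{\lambda r}\|\psi\| .$$

Take the shortest $h$ with $\chi'h=\chi''(u,v)$. Since $\chi'v=0$, it satisfies $W_t'h=W_t''(u,v)$. This proves (7).

*Degrees.* Fix a coordinate $z$, put $j=j(z)$, and fix all other inputs. The execution through block $j-1$, including its derivative, is then fixed. Also fix a continuation $a_j,\dots,a_t$. This determines all weights in (10). Write $\Theta=\Theta_{j,t}$.

Every $X_i$ and $Y_i$ is affine in $z$. We construct a complex algebraic curve that contains $z$ and the roots and outputs of blocks $j,\dots,t$, for every execution with these fixed data. Begin with the $z$-line. For each rule, adjoin its auxiliary variables, impose its equations, and retain the components on which $\det\partial_\zeta P$ is not identically zero. These components are curves.

The Bézout inequality [8] states that intersection with a hypersurface of degree $e$ multiplies the sum of the degrees of the irreducible components by at most $e$. Adjoining the outputs multiplies the degree of the curve by at most $\max\{1,\deg f\}$. The final curve therefore has degree at most $\prod_{i=j}^tD_i\le\Theta$.

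The derivative of rule $i$ is $\partial_\xi f-\partial_\zeta f(\partial_\zeta P)^{-1}\partial_\xi P$. By Cramer's rule, its entries have a common denominator, and both numerators and denominator have degree at most $D_i-1$. Differentiating $Y_i$ adds at most one degree. By the chain rule, the entries of $W_t'$ are rational on the curve, with a common denominator and degrees at most $\sum_{i=j}^tD_i\le\Theta$.

Consequently every linear combination of the coordinates of any $g$ in (10) is rational of degree at most $d^2\Theta$. Together with $z$, it maps the curve into a plane curve of degree at most $2d^2\Theta^2$.

*Moments.* Apply Lemma 3.1 in the variable $z$. For the fixed continuation, the square root of one term of (10) has expectation at most $Cd^6\Theta^6w_{j,t}^{1/2}=Cd^6/\Theta$. By (2), the sum of $1/\Theta$ over all continuations is at most $2^{-(t-j+1)}$. We can therefore sum over $t\ge j$.

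The event $\{\tau\ge j\}$ does not depend on $z$. For each $j$ there are at most $d^C$ pairs $(g,z)$. Subadditivity of the square root gives

$$\mathbb E\sum_{t=1}^\tau\kappa_t^{1/2}\le d^{C'}\sum_{j\ge1}\mathbb P\{\tau\ge j\}=d^{C'}\mathbb E\tau .$$

Now use $\log\kappa\le2C'\log d+2d^{-C'}\kappa^{1/2}$. ∎

## 4 A second-order volume

In this section $V=\mathbb R^d\oplus V_x$, where $V_x$ is a Euclidean space of row perturbations. Its norms are $\|u\|_r^2=\|u^s\|^2/r^2+\|u^x\|^2$, as in (6). Tuples carry the corresponding $\ell^2$ norms. Let $W$ be an analytic germ on $V$, and put

$$F=\ker W',\qquad \pi_ru=u^s/r .$$

Write $\sigma_1\ge\dots\ge\sigma_d$ for the singular values of $\pi_r|_F$, and $\mathbf e_1,\dots,\mathbf e_d$ for its left singular vectors. These singular values lie in $[0,1]$. We call $W$ *spread at scale $r$* if $\sigma_m\ge1/2$.

For $U=(u_1,\dots,u_p)\in F^p$, consider the solutions $(v,\dot U)\in V_x\times V^p$ of

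$$W'\dot u_a+W''(u_a,v)=0\qquad(1\le a\le p). \tag{11}$$

These equations keep each $u_a$ in the kernel when the rows move in direction $v$. Define

$$E_r(U)=\{\pi_r\dot U:\ (v,\dot U)\text{ solves (11)},\ \|v\|^2+\|\dot U\|_r^2\le1\}\subset\mathbb R^{d\times p}.$$

This is an ellipsoid in the unit ball. Let $|E_r(U)|$ be the product of its $dp$ semiaxes, and put

$$J_r(W)=\sup_{U\in F^p,\ \|U\|_r\le1}|E_r(U)|\in[0,1].$$

If $W$ is $\kappa$-regular at scale $r$ and $u\in F$, let $\beta(u,v)$ be the shortest solution of $W'\beta=-W''(u,v)$. It exists by (7) and the symmetry of $W''$. It is bilinear, orthogonal to $F$, and satisfies

$$\|\beta(u,v)\|_r\le\kappa\|u\|_r\|v\|_r . \tag{12}$$

**Lemma 4.1 (Forgetting and discounting).**

(a) *For every analytic germ $\Phi$, we have $J_r(\Phi\circ W)\ge J_r(W)$.*

(b) *Let $0<\gamma\le1$. Replacing $r$ by $\gamma r$ and dividing the norm of $V_x$ by $\gamma$ multiplies $J$ by at least $\gamma^{dp}$.*

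*Proof.* For (a), the chain rule adds a term $\Phi''(W'u_a,W'v)$ to (11). This term vanishes for $u_a\in F$, so every solution remains a solution. For (b), replace $(U,v,\dot U)$ by $(\gamma U,\gamma v,\gamma^2\dot U)$. The equations and norm constraints are preserved, and the new ellipsoid contains $\gamma E_r(U)$. ∎

### 4.1 The cost of one block

A new block $X$ restricts $U$ to the subspace where $X\pi_rU=0$. If $W$ is spread, a polynomial on $F^p$ usually keeps a controlled part of its size on this subspace.

**Lemma 4.2 (Restriction to a random kernel).** *Suppose $\sigma_m\ge1/2$. Let $G$ be a nonzero polynomial on $F^p$ of degree at most $N\ge1$, and let $X$ be a standard Gaussian $b\times d$ matrix. Put*

$$G_*=\max_{\|U\|_r\le1}|G(U)|,\qquad G_X=\max_{\|U\|_r\le1,\ X\pi_rU=0}|G(U)| .$$

*Then $\mathbb E\log(G_*/G_X)\le CN\log(dN)$.*

*Proof.* We construct a point of the random subspace whose leading coordinates are exactly Gaussian.

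Let $f_1,\dots,f_m$ be the leading right singular vectors. Write $u_a=\sum_{i\le m}\alpha_{ia}f_i/\sigma_i+u_a^\perp$, with $u_a^\perp$ orthogonal to these vectors, and use coordinates $U=(\alpha,U^\perp)$. Then

$$\|\alpha\|_F,\ \|U^\perp\|_r\le\|U\|_r\le2\|\alpha\|_F+\|U^\perp\|_r .$$

In the basis $(\mathbf e_i)$, split $X=[X',X'']$ after column $m$. The constraint becomes $X'\alpha+X''\pi_rU^\perp=0$.

Fix $0<\theta<1$, and put $\rho=\theta/(4d)$ and $\delta=\theta^4/(4d^6)$. Apply (3) along the ray through a maximizer of $|G|$. It gives a point $(\alpha_0,U_0^\perp)$ of norm at most $\delta$ at which $|G|\ge(\delta/4)^NG_*$.

Let $Z$ be an independent standard Gaussian $m\times p$ matrix. Given $X$ and $Z$, let the columns of $O$ be a uniformly random orthonormal basis of the $p$-dimensional space $\ker X'$. Using the pseudoinverse, put

$$A=-\rho^{-1}(X')^\dagger X''\pi_rU_0^\perp,$$

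and define

$$\tilde Z=\begin{cases}A+O(Z^{\mathsf T}Z-A^{\mathsf T}A)^{1/2},&\|A\|\le\sigma_{\min}(Z),\\ O(Z^{\mathsf T}Z)^{1/2},&\text{otherwise.}\end{cases}$$

Since $O^{\mathsf T}A=0$, we have $\tilde Z^{\mathsf T}\tilde Z=Z^{\mathsf T}Z$. For a fixed orthogonal $Q$, the substitution $(X',O)\mapsto(X'Q^{\mathsf T},QO)$ preserves the joint law and sends $\tilde Z$ to $Q\tilde Z$. A law invariant under left orthogonal multiplication is determined by the law of its Gram matrix. Hence $\tilde Z$ is standard Gaussian.

By (5), outside an event of probability $4\theta$, the Frobenius norms of $Z$ and $X''$ are at most $d/\theta$, and the least singular values of $Z$ and $X'$ are at least $\theta/d^2$. In that case

$$\|A\|\le\frac{4d}\theta\cdot\frac{d^2}\theta\cdot\frac d\theta\cdot\delta=\frac\theta{d^2},$$

so the first definition of $\tilde Z$ applies. The point $(\rho\tilde Z,U_0^\perp)$ then satisfies the constraint and has norm at most one.

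Apply (4) to the polynomial $G(\rho\,\cdot\,,U_0^\perp)$, with $z_0=\alpha_0/\rho$. With probability at least $1-5\theta$,

$$G_X\ge\Big(\frac{\theta}{CdN}\Big)^{N}\Big(\frac\delta4\Big)^NG_*\ge\Big(\frac{\theta}{C'dN}\Big)^{7N}G_* .$$

Integrating this tail bound proves the lemma. ∎

**Lemma 4.3 (One block).** *Let $W$ be $\kappa$-regular and spread at scale $r$, with $J_r(W)>0$. Adjoin a variable $x\in\mathbb R^{b\times d}$ with its Frobenius norm. Let $W^+=(W,x,xs)$, based at a standard Gaussian $x=X$. Then*

$$\mathbb E\log^+\frac{J_r(W)}{J_r(W^+)}\le d^2\log\kappa+Cd^2\log d .$$

*Proof.* We compare both volumes with one polynomial and apply Lemma 4.2.

The solutions of (11) are $\dot u_a=f_a+\beta(u_a,v)$ with $f_a\in F$. Let $L_U$ send $(v,f_1,\dots,f_p)$ to $\pi_r\dot U$. Then $P(U)=\det(L_UL_U^*)$ is a polynomial of degree at most $2dp$. By (12) and orthogonality, for $\|U\|_r\le1$,

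$$(2\kappa)^{-2dp}P(U)\le|E_r(U)|^2\le P(U). \tag{13}$$

Put $M=\pi_rU$. If $XM=0$, then $U$, extended by zero in the new variable, lies in the kernel of $(W^+)'$. Let $\Xi$ be the new component of the common perturbation. For $W^+$, equations (11) force the new components of $\dot U$ to vanish. They consist of the old equations together with

$$X\dot M+\Xi M=0,\qquad \dot M=\pi_r\dot U .$$

If $M$ has rank $p$, the least possible value of $\|\Xi\|_F$ is $\|T\dot M\|_F$, where $T\dot M=X\dot M(M^{\mathsf T}M)^{-1/2}$. The new ellipsoid $E^+_r(U)$ is therefore obtained by adding $\|T\dot M\|_F^2$ to the quadratic form of $E_r(U)$. Since $E_r(U)$ lies in the unit ball and $M^{\mathsf T}M\preceq I$,

$$|E_r^+(U)|^2\ge\frac{|E_r(U)|^2}{\det(I+TT^*)}\ge|E_r(U)|^2\,\frac{\det(M^{\mathsf T}M)^b}{(1+\|X\|^2)^{pb}} .$$

Here we used $TT^*=XX^{\mathsf T}\otimes(M^{\mathsf T}M)^{-1}$. The final bound is trivial if $M$ or $E_r(U)$ is degenerate.

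Set $G(U)=P(U)\det(M^{\mathsf T}M)^b$, of degree at most $4dp$. We have shown that

$$J_r(W^+)^2\ge(2\kappa)^{-2dp}(1+\|X\|^2)^{-pb}G_X . \tag{14}$$

It remains to bound $G_*$ below. By (13), the first factor of $G$ is at least $J_r(W)^2$ somewhere in the unit ball. The second is at least $(4p)^{-pb}$ at the tuple of the $p$ leading right singular vectors, divided by $\sqrt p$. Restrict both factors to the segment joining these two points. By (3), a factor of degree at most $N$ is at least $12^{-N}$ times its maximum outside one third of the segment. Thus

$$G_*\ge12^{-4dp}(4p)^{-pb}J_r(W)^2 .$$

Combine this with (14), Lemma 4.2, and $\mathbb E\log(1+\|X\|^2)\le\log(1+d^2)$. ∎

### 4.2 Shrinking the signal scale

After a block the state may no longer be spread. We restore spread by decreasing $r$. This is the step that uses the number of registers.

**Lemma 4.4 (Volume gained by shrinking).** *Let $W$ take values in $\mathbb R^R$ and be $\kappa$-regular at scale $r$. Suppose $0<\lambda\le1$ and $\sigma_m\le\lambda$.*

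(a) *We have $J_{\lambda r}(W)\ge J_r(W)$. If $R<kp$, then also*
$$J_{\lambda r}(W)\ge(5\kappa\lambda)^{-(kp-R)}J_r(W).$$

(b) *If $R<k(p+1)$, then $J_r(W)\le12\kappa\lambda$.*

(c) *If $\lambda=\sigma_m$, then $W$ is spread at scale $\lambda r$.*

*Proof.* We have $\|u\|_{\lambda r}^2=\|u\|_r^2+(\lambda^{-2}-1)\|\pi_ru\|^2$. At scale $\lambda r$ the left singular vectors are therefore unchanged, and the singular values are

$$\tilde\sigma_i=\frac{\sigma_i}{\sqrt{\lambda^2+(1-\lambda^2)\sigma_i^2}},\qquad\text{so that}\quad \tilde\sigma_i\ge\frac{\sigma_i}{\sqrt2\,\lambda}\quad(i\ge m). \tag{15}$$

This proves (c).

Let $\mathcal N\subset\mathbb R^{d\times p}$ consist of the matrices with columns in $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_{m-1})$. It has codimension $kp$. Let $K_r$ be the image of the unit ball of $F^p$ under $\pi_r$. Its semiaxes are the $\sigma_i$, each repeated $p$ times. Fix $U\in F^p$ with $\|U\|_r\le1$.

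*Part (a).* We have $\|\lambda U\|_{\lambda r}\le1$. Replacing $\dot U$ by $\lambda\dot U$, or instead taking $v=0$, gives

$$E_r(U)\subset E_{\lambda r}(\lambda U),\qquad K_{\lambda r}\subset E_{\lambda r}(\lambda U). \tag{16}$$

The first inclusion proves the first assertion.

The space $V_0=F\cap V_x$ has codimension at most $R$ in $V_x$. Let $V_1$ be its orthogonal complement there, and put

$$\mathcal M=\mathcal N+\{(\pi_r\beta(u_a,v_1))_{a\le p}:v_1\in V_1\}. \tag{17}$$

Then $\dim\mathcal M^\perp\ge kp-R$. Let $\Pi$ be the orthogonal projection onto $\mathcal M^\perp$.

Take a solution $(v,\dot U)$ of (11) of norm at most one, and write $v=v_0+v_1$ with $v_i\in V_i$. Apply (7) to $(u_a,v_0)$ and let its scale parameter tend to zero. Since $v_0$ has no signal part, compactness gives $h_a\in V_x$ with

$$W'h_a=W''(u_a,v_0),\qquad\|h_a\|\le\kappa\|u_a\|_r .$$

The vectors

$$f_a=\dot u_a+h_a-\beta(u_a,v_1) \tag{18}$$

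belong to $F$, and their tuple has norm at most $3\kappa$. Because $\pi_rh_a=0$, equations (15)–(18) give

$$\Pi E_r(U)\subset3\kappa\,\Pi K_r\subset5\kappa\lambda\,\Pi K_{\lambda r}\subset5\kappa\lambda\,\Pi E_{\lambda r}(\lambda U).$$

We may assume $|E_r(U)|>0$ and $5\kappa\lambda<1$. By the Schur complement formula, the product of the semiaxes of an ellipsoid equals that product for its section by $\mathcal M$ times that product for its projection onto $\mathcal M^\perp$. Passing to $E_{\lambda r}(\lambda U)$ does not decrease the first factor, by (16). It multiplies the second by at least $(5\kappa\lambda)^{-(kp-R)}$. Taking the supremum over $U$ proves (a).

*Part (b).* We may assume $\lambda\le1/12$. We repeat the decomposition with a larger $V_0$. Put

$$F_1=\{f\in F:\ \pi_rf\perp\mathbf e_1,\dots,\mathbf e_{m-1}\}.$$

Its dimension is at least $\dim V_x-(R-k)$. On $F_1$ we have $\|\pi_rf\|\le\lambda\|f\|_r$. Hence $\|f\|_r\le2\|f^x\|$ and $\|f\|_{\lambda r}\le\sqrt2\|f\|_r$. In particular, $V_0=\{f^x:f\in F_1\}$ has codimension at most $R-k$ in $V_x$. Define $V_1$, $\mathcal M$, and $\Pi$ as before. Now $\dim\mathcal M^\perp\ge kp-(R-k)\ge1$.

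For $v_0=f^x$ of norm at most one, write

$$W''(u_a,v_0)=W''(u_a,f)-W''(f^s,u_a).$$

Apply (7) to the first term with parameter $\lambda$. Apply it to the second with parameter one, using $\|f^s\|_r\le\lambda\|f\|_r$ and $\|\cdot\|_{\lambda r}\le\lambda^{-1}\|\cdot\|_r$. This gives $h_a$ with

$$W'h_a=W''(u_a,v_0),\qquad\|h_a\|_{\lambda r}\le2(\sqrt2+1)\kappa\|u_a\|_r\le5\kappa\|u_a\|_r .$$

The tuple (18) now has norm at most $7\kappa$, and $\|\pi_rh_a\|\le5\kappa\lambda\|u_a\|_r$. Therefore $\|\Pi\pi_r\dot U\|\le12\kappa\lambda$. One semiaxis of $E_r(U)$ is at most $12\kappa\lambda$, and all are at most one. ∎

## 5 Closing the convergence bound

We now alternate the block estimate and the shrinking estimate along the actual execution.

*Proof of Theorem 2.2.* In both cases $R<k(p+1)$. We construct scales $0<r_t\le w_{1,t}$, measurable in $(S,X_1,\dots,X_t)$, such that $W_t$ is spread at scale $r_t$ and

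$$\Psi_t=-\log J_{r_t}(W_t)\in[0,\infty).$$

Begin with $r_0=1$. The germ $W_0$ is constant, so all its singular values $\sigma_i$ equal one and $\Psi_0=0$.

At block $t$, first form $W_{t-1}^+=(W_{t-1},X_t,Y_t)$, giving the new variable its Frobenius norm. Put

$$\Lambda_t=\log^+\frac{J_{r_{t-1}}(W_{t-1})}{J_{r_{t-1}}(W_{t-1}^+)} .$$

The matrix $X_t$ is independent of $(S,X_1,\dots,X_{t-1})$. Lemmas 3.3 and 4.3 give

$$\mathbb E[\Lambda_t\mid S,X_1,\dots,X_{t-1}]\le d^2\log\kappa_{t-1}+Cd^2\log d . \tag{19}$$

Next apply the selected rule, and discount by $\gamma_t=(dD_t)^{-14}$. This produces the norm (6) at time $t$, with signal scale $r_t^-=\gamma_tr_{t-1}\le w_{1,t}$. By Lemma 4.1,

$$\Psi_t^-:=-\log J_{r_t^-}(W_t)\le\Psi_{t-1}+\ell_t,\qquad \ell_t=\Lambda_t+14d^2\log(dD_t). \tag{20}$$

Let $\lambda_t$ be the singular value $\sigma_m$ at this scale, and put $\Delta_t=\log(1/\lambda_t)$. Since $\Psi_t^-$ is finite, Lemma 4.4(b) shows that $\lambda_t>0$ and

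$$\Delta_t\le\Psi_t^-+\log(12\kappa_t). \tag{21}$$

Set $r_t=\lambda_tr_t^-$. Lemma 4.4 shows that $W_t$ is spread at this scale and that $\Psi_t\le\Psi_t^-$. This completes the construction. If $g=kp-R$ is positive, the same lemma gives

$$\Psi_t\le\Psi_t^--g\big(\Delta_t-\log(5\kappa_t)\big). \tag{22}$$

We next compare the error with the scale. The span of the $m$ leading right singular vectors at time $t-1$ has dimension greater than $b$. It therefore contains a unit vector $u$ with $X_tu^s=0$, and $\|u^s\|\ge r_{t-1}/2$. Extend $u$ by zero in the new block. It lies in the kernel of $(W_{t-1}^+)'$, and $\hat S_t$ is an analytic function of $W_{t-1}^+$. Hence $e_t'u=-u^s$. After discounting, $\|u\|_{r_t^-}=1/\gamma_t$. Thus (8) gives $\|e_t\|\ge r_t^-/(2\kappa_t)$, and so

$$\log^+\frac1{\|e_\tau\|}\le\log(2\kappa_\tau)+14H_\tau+\sum_{i<\tau}\Delta_i . \tag{23}$$

The event $\{\tau\ge i\}$ is determined before block $i$, and $H_\tau\ge\tau\log d$. By (9), (19), and (20),

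$$\mathbb E\sum_{i=1}^\tau\log(12\kappa_i)\le C\,\mathbb EH_\tau,\qquad\mathbb E\sum_{i=1}^\tau\ell_i\le Cd^2\,\mathbb EH_\tau . \tag{24}$$

For (a), sum (20) and (22), and use $\Psi_{\tau-1}\ge0$:

$$\sum_{i<\tau}\Delta_i\le\frac1g\sum_{i<\tau}\ell_i+\sum_{i<\tau}\log(5\kappa_i).$$

Substitute this and (24) into (23). Since $g\le d^2$, the claim follows.

For (b), equation (20) and $\Psi_i\le\Psi_i^-$ give $\Psi_i^-\le\sum_{j\le\tau}\ell_j$ for every $i<\tau$. Sum (21) over these fewer than $t$ indices, and again use (23) and (24). ∎

## 6 Applications and matching algorithms

### 6.1 Rates and operation counts

**Corollary 6.1.** *Consider a learner of finite complexity, for example an iteration of a fixed semialgebraic map. Almost surely,*

$$\limsup_{t\to\infty}\|\hat S_t-S\|^{1/t}>0\quad\text{if }R<\lfloor n^2/4\rfloor,$$

$$\limsup_{t\to\infty}\|\hat S_t-S\|^{1/t^2}>0\quad\text{if }R<\lfloor (n+1)^2/4\rfloor .$$

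*Proof.* Here $H_t=t\log(dD)$. By Theorem 2.2(a) and Fatou's lemma, $\liminf t^{-1}\log^+(1/\|e_t\|)$ has finite expectation. It is therefore finite almost surely. Part (b) gives the second statement in the same way. ∎

By Fubini's theorem, these conclusions also hold for Lebesgue-almost every fixed signal.

**Corollary 6.2.** *Let $b=1$, $0<\eta<1/4$, $d\ge\eta^{-1/2}$, and $R\le(1/4-\eta)d^2$. Suppose a program as in Lemma 2.1(b) attains error at most $\epsilon<1$ with probability at least $2/3$. Its expected number of operations is at least $c\eta\log(1/\epsilon)$. The program and its constants may depend on $\epsilon$.*

*Proof.* We may assume the expected count is finite. We have $\lfloor d^2/4\rfloor-R\ge\eta d^2/2$. The left side of Theorem 2.2(a) is at least $\frac23\log(1/\epsilon)$, and the operation count bounds $H_\tau$. ∎

The register threshold is matched by classical elimination, with the storage count noted in [11].

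**Proposition 6.3.** *An arithmetic program with $\lfloor(n+1)^2/4\rfloor$ registers recovers $S$ exactly, almost surely, from $n$ blocks in $d^{O(1)}$ operations.*

*Proof.* Multiply each block by a nonzero left null vector of its last $b-1$ columns, chosen using only those columns. This gives one equation in the first $n$ unknowns. Conditional on those columns, its coefficient vector is a nondegenerate Gaussian.

After $j$ blocks, keep these equations in reduced echelon form. Almost surely the first $j$ columns form an identity matrix, so $j(n+1-j)\le\lfloor(n+1)^2/4\rfloor$ entries must be stored. Block $n$ determines the first $n$ unknowns. Substitution into that same block determines the remaining $b-1$. ∎

### 6.2 The sample complexity for large blocks

The factor $\log D$ in (1) is necessary. A rule of high degree can put the leading digits of several numbers into one register.

**Theorem 6.4.** *Let $b=\lceil d/2\rceil$ and $0<\epsilon\le1/10$. Let $T$ be the least deterministic number of samples, taken in whole blocks and at least one block, with which a learner of complexity $D$ and $R$ registers attains error at most $\epsilon$ with probability at least $2/3$. If $R\le d^2/20$, then*

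$$T\ge cd\Big(1+\frac{\log(1/\epsilon)}{\log(dD)}\Big).$$

*For every $\eta>0$ there is $C_\eta$ such that, if $d\ge C_\eta$, $R\ge\eta d^2$, and $D\ge d^{C_\eta}$, then*

$$T\le C_\eta d\Big(1+\frac{\log(1/\epsilon)}{\log D}\Big).$$

*The learner in the upper bound chooses each branch using only the earlier branches, its registers, and the current block.*

*Proof.* Here $n\ge(d+1)/2$, so $\lfloor n^2/4\rfloor\ge d^2/16$. The lower bound follows from Theorem 2.2(a).

The upper bound uses iterative refinement with a compressed matrix. Put $q=\lceil2/\eta\rceil$, and let $B\ge36d^{10}$ be an integer chosen below. We use Jackson's theorem [12]: an $L$-Lipschitz function on an interval of length $l$ is uniformly within $CLl/N$ of a polynomial of degree $N$.

*Packing.* For $|x|<d$, define the digit $\delta(x)=\lfloor B(x+d)/(2d)\rfloor$. Call $x$ *good* if $|x|<d$ and the fractional part of $B(x+d)/(2d)$ is at most $1-d^{-4}$. The other points of $(-d,d)$ have total length at most $2d^{-3}$. Hence all entries of a block are good with probability $1-O(1/d)$.

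On good points, $\delta$ agrees with a $Bd^3$-Lipschitz function. Some polynomial $\phi$ of degree $B^{O(q)}$ therefore approximates it there within $B^{-q-1}/q$. Store $q$ entries $x_1,\dots,x_q$ in one register as $\sum_iB^{i-1}\phi(x_i)$. For good entries, this is within $B^{-2}$ of the integer whose base-$B$ digits are the $\delta(x_i)$.

The $i$th digit of an integer, interpolated linearly, is $B$-Lipschitz on $[-1,B^q]$. Approximate it within one by a polynomial of degree $B^{O(q)}$. Applying this polynomial to the register, and undoing the affine scaling, recovers $x_i$ within $6d/B$.

*One round.* Keep an estimate $\hat s$, initially zero. A round uses two blocks. In the first, pack the matrix and store the residual $Y-X\hat s$ exactly. The branch records whether all entries were good. This uses at most $\lceil bd/q\rceil+2d\le\eta d^2$ registers for large $d$.

In the second block, unpack the matrix and append $d-b$ fresh rows. This gives an approximation $\tilde A$ to a standard Gaussian $d\times d$ matrix $A$, while $A(S-\hat s)$ is known exactly. If the packed entries were good, then $\|\tilde A-A\|\le6d^2/B$. If also $\sigma_{\min}(\tilde A)\ge d^{-3}$, replace

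$$\hat s\quad\text{by}\quad\hat s+\tilde A^{-1}A(S-\hat s).$$

The error is multiplied by at most $6d^5/B\le B^{-1/2}$. In all other cases leave $\hat s$ unchanged. By (5), rounds succeed independently with probability at least $1/2$ for large $d$.

*Parameters.* Each block has at most two branches, and every rule is rational of degree $B^{O(q)}$. We may therefore take $B=\lfloor D^{1/(Cq)}\rfloor$. This is at least $36d^{10}$ when $C_\eta$ is large enough.

With probability at least $1-1/d$ we have $\|S\|\le d$. In that case $N=\lceil2\log(d/\epsilon)/\log B\rceil$ successful rounds suffice. By Markov's inequality, they occur within $20N$ rounds with probability at least $9/10$. Since $N=O_\eta(1+\log(1/\epsilon)/\log D)$ and each round uses $2b$ samples, the upper bound follows. ∎
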